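# THE EXACT EXPONENT OF SPECTRAL-GAP LOSS WHEN A SMOOTH GIBBS LAW IS RESTRICTED TO A FINE GRID

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fully discrete annealing algorithms replace a Gibbs law $e^{-\beta f}$ on $\mathbb R^d$ by its restriction to a grid of mesh $h$. We determine how much spectral gap this replacement can destroy. Suppose that $mI\preceq\nabla^2f\preceq LI$ with $-L\le m<L$, and that $\lambda=\beta Lh^2$ is below an absolute constant. Relative to the continuous gap, the nearest-neighbour Metropolis chain on $h\mathbb Z^d$ loses a worst-case factor $\exp((\gamma\pm O(\lambda^{1/5}))\lambda d)$, up to polynomials in $d/\lambda$. We find $\gamma$ in closed form for every $r=m/L$. For general $L$-smooth objectives, $\gamma=\frac1{32}+\frac1{18\sqrt3}$. For convex objectives, $\gamma=\frac{(1-r)^2}{32(1+3r)}$, which is positive at every condition number above one. The exponent is discontinuous at $r=0$. The gap lower bounds are proved on the full lattice. The matching examples also hold on large finite balls and for every reversible chain with sufficiently short moves.

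## 1 INTRODUCTION

The cost of quantum simulated annealing is governed by the spectral gaps of the chains it quantizes. Structural information about an objective, such as convexity or a Poincaré inequality, controls the gap of a diffusion on $\mathbb R^d$. A quantum walk on finite registers needs the gap of a chain on a grid.

Anonymous (2027) develops annealing directly on a grid, for $L$-smooth objectives localized in a ball $B(0,R)$. That paper takes $h\le\xi/(6\sqrt d\,\beta G_R)$, where $G_R\ge LR$ bounds the gradient and $\xi$ is an error budget. It certifies an exponentially small gap (Proposition 12), and shows with a double well that a polynomial certificate requires further structure (Proposition 11). We ask how good a certificate such structure can give, and how coarse the grid can then be.

**Bottlenecks created by the grid.** A Taylor expansion across one cell has a second-order term of size $\beta Lh^2d=\lambda d$. This suggests a loss of $e^{O(\lambda d)}$, but it does not identify which part of the error can become a barrier. The answer is $\gamma(r)\lambda d$, where

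$$
\gamma(r)=\begin{cases}\dfrac{(1-r)^2}{32(1+3r)},&0\le r<1,\\[2mm](1-r)\left(\dfrac1{36\sqrt3}+\dfrac{\theta_r(1-\theta_r)(2-\theta_r)}{24}\right),&-1\le r<0,\end{cases}
\qquad \theta_r=\max\Big\{1-\tfrac1{\sqrt3},\ \tfrac{-r}{1-r}\Big\}. \tag{1}
$$

**Contributions.** For small $\lambda$, we prove the following.

1. *A transfer theorem.* Any Poincaré inequality for the continuous law passes to the Metropolis chain on $h\mathbb Z^d$, at a cost of $O(d^5)\exp((\gamma+O(\lambda^{1/5}))\lambda d)$. No bound on the gradient or oscillation of $f$ is needed.
2. *Matching obstructions.* For every $r$, some objective has a polynomial continuous gap and a discrete bottleneck with exponent $\gamma(r)$. No certificate based only on curvature bounds and the continuous Poincaré constant can have a smaller exponent.
3. *A jump at convexity.* We have $\gamma(0)=1/32$, whereas $\gamma(r)\to1/(18\sqrt3)$ as $r\uparrow0$. The two sides have different extremal objectives and different proofs.

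**Roadmap.** Section 3 fixes the model. Section 4 reduces the lattice chain to a smoothed law on $\mathbb R^d$, and Section 5 bounds the Poincaré constant of that law. Section 6 gives the examples. Section 7 combines these results in Theorem 10. Proofs are in the appendices.

## 2 RELATED WORK

**Grid walks.** Sampling log-concave densities by a walk on a grid goes back to Applegate and Kannan (1991) and Frieze, Kannan and Polson (1994). Their analyses control the variation of the density within a cell and give sufficient conditions on the mesh. On the hypercube, Anari et al. (2024) prove fast mixing when the *multilinear* extension of the potential has a small Hessian. Our hypothesis concerns the given smooth function, whose behaviour between lattice points is essential. We know of no earlier determination of the exponent (1).

**Quantum sampling.** Childs et al. (2022) and Ozgul et al. (2024) analyze quantum Langevin walks in continuous space. Motamedi and Ronagh (2022) and Leng et al. (2025) discretize differential operators and use Fourier interpolation. We follow Anonymous (2027) in taking the restricted Gibbs law itself as the target.

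**Techniques.** The Gaussian decomposition in Section 4 is the one used by Bauerschmidt and Bodineau (2019) and by the proximal sampler of Lee, Shen and Tian (2021a). The Lyapunov step follows Bakry et al. (2008). Lee, Shen and Tian (2021b) used small periodic perturbations to obstruct continuous MALA. Our convex example relies on the extension theorem of Wells (1973). The intermediate-point comparison in Lemma 6 adapts the proof that Wells's condition is necessary.

## 3 PROBLEM FORMULATION AND ASSUMPTIONS

Let $d\ge2$ and $\beta,h>0$. For a law $\rho$ on $\mathbb R^d$, let $C_P(\rho)$ be the least constant with $\operatorname{Var}_\rho\phi\le C_P(\rho)\int|\nabla\phi|^2d\rho$.

**Assumption 1 (Curvature).** For some $-L\le m<L$, both $f-\frac m2|x|^2$ and $\frac L2|x|^2-f$ are convex. The case $m=-L$ is exactly $L$-smoothness.

**Assumption 2 (Continuous gap).** The law $\pi_\beta\propto e^{-\beta f}dx$ is normalizable, and $C_P(\pi_\beta)<\infty$.

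### 3.1 The discrete chain

We work in lattice units:

$$V(x)=\beta f(hx),\qquad\lambda=\beta Lh^2,\qquad r=m/L,\qquad\alpha=r\lambda.$$

The curvature of $V$ lies in $[\alpha,\lambda]$. Let $\pi\propto e^{-V}$ on $\mathbb R^d$, so that $C_P(\pi)=C_P(\pi_\beta)/h^2$. Let $\mu\propto e^{-V}$ on $\mathbb Z^d$. It is normalizable by Jensen's inequality on unit cubes.

The lazy Metropolis chain moves from $x$ to each neighbour $x'=x\pm e_i$ with probability $\frac1{4d}\min\{1,\mu(x')/\mu(x)\}$. A step uses two function values. Its spectral gap is

$$\delta=\inf_\phi\frac{\mathcal D_\mu(\phi)}{4d\operatorname{Var}_\mu\phi},\qquad\mathcal D_\mu(\phi)=\sum_{\text{edges }\{x,x'\}}\min\{\mu(x),\mu(x')\}\,(\phi(x)-\phi(x'))^2.$$

It suffices to consider bounded $\phi$. We use this chain because it is defined at every mesh. The discrete MALA chain of Anonymous (2027) requires $h\le1/(\beta G_R)$.

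### 3.2 Conventions and cited tools

The constants $c,C$ and those in $O(\cdot)$ are absolute. Throughout, $\lambda\le\lambda_0$ for a small absolute $\lambda_0$. Set

$$s=\lambda^{-1/5},\qquad\eta=\lambda d/s=\lambda^2s^4d=\lambda^{6/5}d,\qquad q(t)=\{t\}(1-\{t\}),$$

where $\{t\}$ is the fractional part. Errors of size $O(\eta)$ do not affect the exponent. We use the following known results.

- **(T1)** If two potentials differ by a function of oscillation at most $D$, their Poincaré constants differ by a factor at most $e^D$ (Holley–Stroock).
- **(T2)** A log-concave law has $C_P\le C\,\mathbb E|Y-y_0|^2$ for every $y_0$ (Kannan, Lovász and Simonovits, 1995; Bobkov, 1999). An $\alpha$-strongly convex potential gives $C_P\le1/\alpha$.
- **(T3)** A 1-Lipschitz function exceeds its mean by $t\sqrt{C_P}$ with probability at most $Ce^{-ct}$. The constant $C_P$ is subadditive under convolution, and for a product it is the maximum over the factors.
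- **(T4)** For $G=\mathcal N(p,s^2I)$, we have $W_2^2(\rho,G)\le2s^2\,\mathrm{KL}(\rho\|G)$ (Talagrand).
- **(T5)** Let $E$ be a subset of a Euclidean space, and let $w:E\to\mathbb R$ satisfy $|w(x)-w(x')|\le\frac\epsilon4|x-x'|^2$. Then $w$ has an extension $W$ with $\epsilon$-Lipschitz gradient and $\nabla W=0$ on $E$ (Wells, 1973; Azagra, Le Gruyer and Mudarra, 2018, Theorem 3.4).

For (T1), (T3), (T4) and the second part of (T2), see Bakry, Gentil and Ledoux (2014).

## 4 FROM THE LATTICE CHAIN TO A CONTINUOUS LAW

**Gaussian smoothing.** Put $H_y(x)=V(x)+|x-y|^2/(2s^2)$ and define

$$e^{-U(y)}=(2\pi s^2)^{-d/2}\sum_{x\in\mathbb Z^d}e^{-H_y(x)},\qquad e^{-\bar U(y)}=(2\pi s^2)^{-d/2}\int e^{-H_y(x)}dx.$$

The laws $\nu\propto e^{-U}$ and $\bar\nu\propto e^{-\bar U}$ are the convolutions of $\mu$ and $\pi$ with $\mathcal N(0,s^2I)$. Let $\mu_y$ and $\pi_y$ be the laws proportional to $e^{-H_y}$ on $\mathbb Z^d$ and $\mathbb R^d$.

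Let $p=p(y)$ minimize $H_y$ over $\mathbb R^d$, with minimum $M(y)$. Then $y=p+s^2\nabla V(p)$ and

$$H_y(x)=M(y)+\frac{|x-p|^2}{2s^2}+B_p(x),\qquad B_p(x)=V(x)-V(p)-\langle\nabla V(p),x-p\rangle.$$

Note that $|\nabla B_p(x)|\le\lambda|x-p|$. Let $G_p=\mathcal N(p,s^2I)$, and let $D_p$ be the product law proportional to $e^{-|x-p|^2/(2s^2)}$ on $\mathbb Z^d$.

The next two lemmas need only Assumption 1.

**Lemma 1 (Local free energy).** *Uniformly in $y$,*

$$U(y)=M(y)+\mathbb E_{D_p}B_p+O(\eta),\qquad\bar U(y)=M(y)+\mathbb E_{G_p}B_p+O(\eta).$$

*Moreover, $\mathrm{KL}(\mu_y\|D_p)$ and $\mathrm{KL}(\pi_y\|G_p)$ are $O(\eta)$, and $\mathbb E|x-p|^2\le Cs^2d$ under all four laws.*

**Lemma 2 (Local mixing).** *For every $y$, $\operatorname{Var}_{\mu_y}\phi\le Cds^2e^{C\eta}\,\mathcal D_{\mu_y}(\phi)$.*

Hence any barrier of order $\lambda d$ remains visible after smoothing.

**Proposition 3 (Reduction).** *Under Assumptions 1–2, $\delta^{-1}\le Cd^3e^{C\eta}\,(s^2+C_P(\nu))$.*

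## 5 SPECTRAL GAP LOWER BOUND

### 5.1 Nonconvex objectives

Let $\kappa=\frac12(q-\frac16)$. This periodic function has mean zero, and $\kappa''$ is counting measure on $\mathbb Z$ minus Lebesgue measure. For rapidly decaying $F$ this gives the Euler–Maclaurin formula

$$\sum_{k\in\mathbb Z}F(k)-\int F=\int\kappa F''. \tag{2}$$

Let $r<0$ and $\theta_*=1-1/\sqrt3$, so that $\kappa(\theta_*/2)=0$. Define two curvature profiles:

$$\omega_-(t)=\begin{cases}1,&\operatorname{dist}(t,\mathbb Z)\le\theta_r/2,\\ r,&\text{otherwise},\end{cases}\qquad\omega_+(t)=\begin{cases}r,&\operatorname{dist}(t,\mathbb Z)\le\theta_*/2,\\1,&\text{otherwise}.\end{cases}$$

Both have mean in $[0,1]$. Since $-\int_{-\theta/2}^{\theta/2}\kappa=\theta(1-\theta)(2-\theta)/24$, the numbers

$$a_+=\int_0^1\kappa\omega_+,\qquad a_-=-\int_0^1\kappa\omega_-$$

satisfy $a_++a_-=\gamma(r)$. Define the averaged Laplacian

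$$T(y)=s^{-2}\,\mathbb E_{G_p}\langle x-p,\nabla B_p(x)\rangle,\qquad|T|\le\lambda d.$$

**Lemma 4 (Lattice error).** *Let $r<0$ and $b=\kappa(\theta_r/2)\in[0,1/24]$. Then*

$$-a_-\lambda d+bT-C\eta\ \le\ U-\bar U\ \le\ a_+\lambda d+C\eta.$$

*In particular, taking $r=-1$ shows that $|U-\bar U|\le C\lambda d$ for every objective satisfying Assumption 1.*

Where $T$ is negative, the lattice can lower the free energy by more than $a_-\lambda d$. Such regions cannot hold a well, by the next lemma.

**Lemma 5 (No trapping at negative mean curvature).** *For bounded Lipschitz $\phi$,*

$$\int\phi^2(-T-C\eta)\,d\nu\le2\int|\nabla\phi|^2d\nu.$$

### 5.2 Convex objectives

Here a comparison with $\bar U$ loses too much. We compare $U$ with its convex envelope instead.

**Lemma 6 (Distance to convexity).** *If $r\ge0$, there is a convex $\widetilde U$ with $0\le U-\widetilde U\le\gamma(r)\lambda d+C\eta$.*

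The constant comes from the identity

$$\min_{t\in\mathbb R}\big(A_1t^2-A_2q(t)\big)=-\frac{A_2^2}{4(A_1+A_2)}\qquad(A_1\ge0,\ A_2>0). \tag{3}$$

Indeed, periodicity and evenness reduce the minimum to $[0,\frac12]$, where it is attained at $t_*=A_2/(2A_1+2A_2)$. For $A_1=\alpha/2$ and $A_2=(\lambda-\alpha)/8$, the value is $-\gamma(r)\lambda$.

**Proposition 7.** *Under Assumptions 1–2, for every $r\in[-1,1)$,*

$$C_P(\nu)\le Cd^2\,C_P(\pi)\,e^{\gamma(r)\lambda d+C\eta}.$$

## 6 MATCHING OBSTRUCTIONS

Put $J=1+\lambda d$ and $K=C_r(d/\lambda)^C$, where $C_r$ depends only on $r$. Call a potential with curvature in $[r\lambda,\lambda]$ an *obstruction* if it has these two properties:

- The quantities $C_P(\pi)$, $\mathbb E_\mu|x|^2$ and the norm of some global minimizer are at most $K$.
- There is a partition $\mathbb Z^d=S_-\cup S_0\cup S_+$ with $\mu(S_-)=\mu(S_+)$, with $S_-$ and $S_+$ more than $J$ apart in $\ell_1$, and with

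$$\mu(S_0)\le C\exp\big(-(\gamma(r)-C\sqrt\lambda)\lambda d\big). \tag{4}$$

**Proposition 8 (Convex obstruction).** *An obstruction exists for every $0\le r<1$.*

The potential is a quadratic plus a perturbation that is constant along the main diagonal. The projection of a lattice point orthogonal to that diagonal determines its mean coordinate modulo one. The perturbation can therefore act on the mean coordinate without using any curvature in the diagonal direction.

**Proposition 9 (Nonconvex obstruction).** *An obstruction exists for every $-1\le r<0$.*

Here one slow coordinate changes the curvature profile of the others from $\omega_-$ to $\omega_+$ and back. Its continuous marginal is exactly Gaussian. The change needs only arbitrarily little negative curvature, which explains the jump of $\gamma$ at zero.

## 7 THE EXACT EXPONENT AND ITS CONSEQUENCES FOR ANNEALING

As in Anonymous (2027), let $\Omega_h=\{x\in h\mathbb Z^d:x+[0,h)^d\subseteq B(0,R)\}$.

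**Theorem 10 (Gap loss under discretization).** *Let $d\ge2$, $r=m/L\in[-1,1)$ and $\lambda=\beta Lh^2\le\lambda_0$.*

1. ***Certificate.*** *For every $f$ satisfying Assumptions 1–2, the Metropolis chain on $h\mathbb Z^d$ has*
$$\delta\ \ge\ \frac{c\,h^2}{d^5\,C_P(\pi_\beta)}\exp\big(-(\gamma(r)+C\lambda^{1/5})\,\beta Lh^2d\big).$$
2. ***Optimality.*** *Some such $f$ has $C_P(\pi_\beta)\le Kh^2$ and the following property. Every chain that is reversible for its lattice Gibbs law, and whose moves have $\ell_1$-length at most $(1+\lambda d)h$, has spectral gap at most*
$$C\exp\big(-(\gamma(r)-C\lambda^{1/2})\,\beta Lh^2d\big).$$
*The same holds on $\Omega_h$ for every $R\ge CKh$, and then $B(0,R)$ contains a global minimizer.*

**Phase gap.** The Szegedy walk of a finite lazy reversible chain has phase gap between $2\sqrt\delta$ and $\pi\sqrt\delta$ (Anonymous, 2027, Eq. (24)). On these examples, the inverse phase gap is therefore at least $c\exp(\frac12(\gamma-C\sqrt\lambda)\lambda d)$. This applies even to strongly convex objectives of any fixed condition number above one.

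**How coarse the grid can be.** Fix $r$, and let $\lambda\ge d^{-O(1)}$ be small in terms of $r$. On the full lattice, polynomial continuous gaps always give polynomial discrete gaps exactly when $\lambda d=O(\log d)$. The mesh of Anonymous (2027) has $\lambda d\le\xi^2/(36\beta LR^2)$, far inside this range at low temperature.

Accuracy alone would allow a much coarser grid. A lattice with $h^2\le8\varepsilon/(Ld)$ contains an $\varepsilon$-minimizer. At $\beta=d/\varepsilon$, however, a small constant multiple of that mesh makes $\lambda$ constant, and the gap can be $e^{-\Omega(d)}$.

**Limitations.** Part 1 does not treat the boundary of $\Omega_h$. The exponent is exact as $\lambda\to0$ with $\lambda d/\log d\to\infty$. We do not determine it for fixed $\lambda$, and we have not optimized the polynomial factors.

## REFERENCES

N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. *SODA*, 2024.

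Anonymous. Quantum global smooth nonconvex optimization under weak localization. Submission to ICLR 2027.

D. Applegate, R. Kannan. Sampling and integration of near log-concave functions. *STOC*, 1991.

D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 2018. arXiv:1706.02235.

D. Bakry, F. Barthe, P. Cattiaux, A. Guillin. A simple proof of the Poincaré inequality for a large class of probability measures. *Electron. Commun. Probab.*, 2008.

D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

R. Bauerschmidt, T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 2019.

S. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*, 1999.

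A. Childs, T. Li, J.-P. Liu, C. Wang, R. Zhang. Quantum algorithms for sampling log-concave distributions and estimating normalizing constants. *NeurIPS*, 2022.

A. Frieze, R. Kannan, N. Polson. Sampling from log-concave distributions. *Ann. Appl. Probab.*, 1994.

R. Kannan, L. Lovász, M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 1995.

Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021a.

Y. T. Lee, R. Shen, K. Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. *NeurIPS*, 2021b.

J. Leng, Z. Ding, Z. Chen, L. Lin. Operator-level quantum acceleration of non-logconcave sampling. arXiv:2505.05301, 2025.

A. Motamedi, P. Ronagh. Gibbs sampling of continuous potentials on a quantum computer. arXiv:2210.08104, 2022.

G. Ozgul, X. Li, M. Mahdavi, C. Wang. Stochastic quantum sampling for non-logconcave distributions and estimating partition functions. *ICML*, 2024.

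J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.*, 1973.

## A PROOFS FOR THE REDUCTION

### A.1 One-dimensional estimates

Let $\varphi$ be the density of $\mathcal N(0,s^2)$. Poisson summation gives

$$\Theta(t):=\sum_k\varphi(k-t)=\sum_je^{-2\pi^2s^2j^2}\cos(2\pi jt). \tag{5}$$

Thus $\Theta-1$, $\Theta'$ and $\Theta''$ are $O(e^{-s^2})$. The one-dimensional law $D_t$ has mean $t+s^2\Theta'(t)/\Theta(t)=t+O(e^{-s^2})$.

Let $\mathcal U$ be the class of functions on $\mathbb R$ with curvature in $[1/(2s^2),2/s^2]$. Since $\lambda s^2=s^{-3}$, it contains the restriction of $H_y$ to any coordinate line. For $u\in\mathcal U$, let $k_u$ be its real minimizer, and let $P_u\propto e^{-u}$ on either $\mathbb Z$ or $\mathbb R$.

**Lemma 11.** *Let $u\in\mathcal U$.*

*(a) $\mathbb E_{P_u}(k-k_u)^4\le Cs^4$.*

*(b) If $u+w\in\mathcal U$ and $|w''|\le\ell\le2\lambda$, then for every real $t$,*
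$$\mathrm{KL}(P_u\|P_{u+w})\le Cs^2\big(w'(t)^2+\ell^2(t-k_u)^2+\ell^2s^2\big).$$

*(c) On $\mathbb Z$, $\operatorname{Var}_{P_u}\phi\le Cs^2\mathcal D_{P_u}(\phi)$.*

*Proof.* Part (a) follows from $(k-k_u)^2/(4s^2)\le u(k)-u(k_u)\le(k-k_u)^2/s^2$.

For (b), the divergence equals $\int_0^1(1-\tau)\operatorname{Var}_{P_{u+\tau w}}(w)\,d\tau$. The minimizer $k_\tau$ of $u+\tau w$ satisfies $|k_\tau-k_u|\le2s^2|w'(k_u)|$, so $|w'(k_\tau)|\le2|w'(k_u)|$. Expanding $w$ at $k_\tau$ and using (a) bounds the variance by $C(s^2w'(k_u)^2+\ell^2s^4)$. Finally, $|w'(k_u)|\le|w'(t)|+\ell|t-k_u|$.

For (c), let $k_0$ be a mode. For $k>k_0$, the edge $\{k-1,k\}$ has weight $P_u(k)$, and $P_u(k+j)\le P_u(k)e^{-j^2/(4s^2)}$ for $j\ge0$. The tail beyond the edge thus has mass at most $Cs$ times its weight. The same holds to the left of $k_0$. Every set avoiding $k_0$ therefore has mass at most $Cs$ times the weight of its boundary. Cheeger's inequality gives (c). ∎

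### A.2 Proof of Lemma 1

Write $B=B_p$, and let $\rho_\tau\propto e^{-\tau B}D_p$ for $0\le\tau\le1$. Its potential lies between $|x-p|^2/(4s^2)$ and $|x-p|^2/s^2$. Hence $\mathbb E_{\rho_\tau}e^{|x-p|^2/(8s^2)}\le C^d$, and Jensen's inequality gives $\mathbb E_{\rho_\tau}|x-p|^2\le Cs^2d$.

Entropy tensorizes for the product law $D_p$. Applying Lemma 11(b) with $t=x_i$ and $\ell=\tau\lambda$, and then Lemma 11(a), gives

$$\mathrm{KL}(\rho_\tau\|D_p)\le\sum_i\mathbb E\,\mathrm{KL}\big(\rho_\tau(\cdot\mid x_{-i})\,\|\,D_{p_i}\big)\le C\tau^2s^2\big(\mathbb E|\nabla B|^2+\lambda^2s^2d\big)\le C\tau^2\eta.$$

As in Herbst's argument, the derivative of $\tau^{-1}\log\mathbb E_{D_p}e^{-\tau B}$ is $\tau^{-2}\mathrm{KL}(\rho_\tau\|D_p)$. Integration yields $\log\mathbb E_{D_p}e^{-B}=-\mathbb E_{D_p}B+O(\eta)$. The formula for $U$ follows from

$$e^{-U}=e^{-M}\prod_i\Theta(p_i)\;\mathbb E_{D_p}e^{-B}.$$

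The continuous case is identical, without the factors $\Theta$. ∎

### A.3 Proof of Lemma 2

Write $H=H_y-M(y)\ge0$. Let $E_i$ be conditional expectation under $\mu_y$ given $x_{-i}$. Put

$$\mathcal L=\sum_i(E_i-I),\qquad\mathcal G(\phi)=\sum_i\mathbb E(\phi-E_i\phi)^2.$$

Lemma 11(c) gives $\mathcal G\le Cs^2\mathcal D_{\mu_y}$. It remains to prove $\operatorname{Var}\phi\le Cde^{C\eta}\mathcal G(\phi)$.

*Step 1: reduction to a bounded set.* The minimum of $H$ on the $i$th line through $x$ is at most $H(x)-s^2(\partial_iH(x))^2/4$. By Lemma 11(a), $E_iH$ exceeds this minimum by at most $C$. Strong convexity gives $|\nabla H|^2\ge H/s^2$. Hence $F=H+d$ satisfies $\mathcal LF\le-F/4+C_1d$.

Reversibility and the elementary inequality

$$(F(x)-F(x'))\Big(\frac{\phi(x)^2}{F(x)}-\frac{\phi(x')^2}{F(x')}\Big)\le(\phi(x)-\phi(x'))^2$$

give $\mathbb E[\phi^2(-\mathcal LF/F)]\le\mathcal G(\phi)$. With $\mathcal B=\{F\le8C_1d\}$, it follows that

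$$\mathbb E\phi^2\le8\mathcal G(\phi)+8C_1\mathbb E[\phi^2\mathbf 1_{\mathcal B}].$$

Taking $\phi=1$ shows $\mu_y(\mathcal B)\ge c$. Subtracting from $\phi$ its mean on $\mathcal B$ then gives

$$\operatorname{Var}\phi\le8\mathcal G(\phi)+C\sum_{x,\tilde x\in\mathcal B}\mu_y(x)\mu_y(\tilde x)(\phi(x)-\phi(\tilde x))^2. \tag{6}$$

*Step 2: one sweep nearly forgets its start.* Let $Q_x$ be the law obtained from $x$ by resampling each coordinate once, in uniformly random order. Fix $x,\tilde x\in\mathcal B$, so that $|x-\tilde x|^2\le Cs^2d$. We bound $\mathrm{KL}(Q_x\|Q_{\tilde x})$ by revealing the order and using the chain rule.

Consider one step of the sweep from $x$. Let $z$ be the current point and $I$ the set of coordinates not yet updated. Let $\tilde z$ agree with $\tilde x$ on $I$ and with $z$ elsewhere. The next coordinate $i$ is uniform in $I$. Let $u$ and $u+w$ be the restrictions of $H$ to the $i$th lines through $z$ and $\tilde z$. Then $|w''|\le2\lambda$ and

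$$|w'(x_i)|\le|\partial_iV(z)-\partial_iV(\tilde z)|+\lambda|x_i-\tilde x_i|.$$

Average first over $i$, and then over the uniformly random set $I$:

$$\mathbb E\,w'(x_i)^2\le4\lambda^2\,\mathbb E\frac{|x_I-\tilde x_I|^2}{|I|}=\frac{4\lambda^2|x-\tilde x|^2}{d}\le C\lambda^2s^2.$$

Also $(x_i-k_u)^2\le4s^2(H(z)-E_iH(z)+C)$. In expectation these terms telescope over the sweep, with sum at most $4s^2(H(x)+Cd)\le Cs^2d$. Lemma 11(b) now gives

$$\mathrm{KL}(Q_x\|Q_{\tilde x})\le C\lambda^2s^4d=C\eta.$$

*Step 3: conclusion.* The Bretagnolle–Huber inequality gives $\sum_z\min\{Q_x(z),Q_{\tilde x}(z)\}\ge\frac12e^{-C\eta}$. Therefore

$$(\phi(x)-\phi(\tilde x))^2\le4e^{C\eta}\big(\mathbb E_{Q_x}(\phi-\phi(x))^2+\mathbb E_{Q_{\tilde x}}(\phi-\phi(\tilde x))^2\big).$$

A sweep started from $\mu_y$ is stationary at every step. By Cauchy–Schwarz, its mean squared change in $\phi$ is at most $2d\,\mathcal G(\phi)$. Substitute into (6). ∎

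### A.4 Proof of Proposition 3

We have $\mu=\int\mu_y\,\nu(dy)$. The function $\Phi(y)=\mathbb E_{\mu_y}\phi$ has gradient $s^{-2}\operatorname{Cov}_{\mu_y}(x,\phi)$. By Lemma 1, $|\nabla\Phi|^2\le Cds^{-2}\operatorname{Var}_{\mu_y}\phi$. The law of total variance gives

$$\operatorname{Var}_\mu\phi\le\big(1+Cds^{-2}C_P(\nu)\big)\int\operatorname{Var}_{\mu_y}\phi\;\nu(dy).$$

Apply Lemma 2, and use $\int\mathcal D_{\mu_y}\nu(dy)\le\mathcal D_\mu$, which holds by concavity of the minimum. ∎

## B PROOFS FOR THE SPECTRAL GAP LOWER BOUND

For a random vector, $\|Z\|$ denotes $(\mathbb E|Z|^2)^{1/2}$. Let $\xi\sim\mathcal N(0,s^2I)$. Since $\nabla B_p$ is $\lambda$-Lipschitz and vanishes at $p$, Cauchy–Schwarz gives

$$\|Z-\xi\|\le C\sqrt d\quad\Longrightarrow\quad s^{-2}\,\mathbb E\langle Z,\nabla B_p(p+Z)\rangle=T+O(\eta). \tag{7}$$

### B.1 Proof of Lemma 4

Let $X$ be a sample of $D_p$ minus its mean. By (5), $\mathbb E_{D_p}B_p=\mathbb EB_p(p+X)+O(\eta)$.

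Spread $D_{p_i}$ uniformly over unit intervals centred at the integers. The result has divergence $1/(24s^2)-\log\Theta(p_i)$ from $\mathcal N(p_i,s^2)$. By (T4), we can therefore couple $X_i$ and $\xi_i$, independently over $i$, with $\|X_i-\xi_i\|\le C$.

*Step 1: one coordinate.* Let $w$ have curvature in $[r\lambda,\lambda]$. We claim

$$\mathbb Ew(X_i)-\mathbb Ew(\xi_i)=\int\kappa(t+p_i)\,w''(t)\varphi(t)\,dt+O(\lambda/s). \tag{8}$$

Both variables are centred, so we may assume $w(0)=w'(0)=0$. Apply (2), shifted by $p_i$, to $w\varphi$. Normalization and centring cost $O(\lambda s^2e^{-s^2})$. The remaining error is the integral of $\kappa$ against $2w'\varphi'+w\varphi''$. Since $\kappa$ has a bounded primitive, this error is at most $C\int|(2w'\varphi'+w\varphi'')'|\le C\lambda/s$. This proves (8).

For any $v\in[r\lambda,\lambda]$ we have, pointwise,

$$\kappa v\le\lambda\kappa\omega_+,\qquad(\kappa-b)v\ge\lambda(\kappa-b)\omega_-.$$

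The definition of $\theta_r$ ensures that $b=0$ or $\int_0^1\omega_-=0$. By (5), integrating a bounded 1-periodic function against $\varphi$ gives its mean up to $O(e^{-s^2})$. Thus

$$-a_-\lambda+b\,\mathbb Ew''(\xi_i)-C\lambda/s\ \le\ \mathbb Ew(X_i)-\mathbb Ew(\xi_i)\ \le\ a_+\lambda+C\lambda/s. \tag{9}$$

*Step 2: interpolation.* Let $Z_i$ equal $X_i$ with probability $\tau$ and $\xi_i$ otherwise, independently over $i$. Let $w_i(t)$ be $B_p(p+Z)$ with $Z_i$ replaced by $t$. Then

$$\frac d{d\tau}\mathbb EB_p(p+Z)=\sum_i\mathbb E\big[w_i(X_i)-w_i(\xi_i)\big].$$

Gaussian integration by parts and the coupling give

$$\mathbb Ew_i''(\xi_i)=s^{-2}\,\mathbb E[\xi_iw_i'(\xi_i)]=s^{-2}\,\mathbb E[Z_iw_i'(Z_i)]+O(\lambda/s).$$

Here $w_i'(0)$ drops out because $\xi_i$ and $Z_i$ are centred and independent of $w_i$. By (7), the sum over $i$ is $T+O(\eta)$. Sum (9) over $i$, integrate over $\tau\in[0,1]$, and apply Lemma 1. ∎

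### B.2 Proof of Lemma 5

Let $\phi$ have compact support. Expanding $\int|\nabla\phi-\frac12\phi\nabla\bar U|^2d\nu\ge0$ and integrating by parts gives

$$0\le\int|\nabla\phi|^2d\nu+\int\phi^2\Big(\tfrac12\Delta\bar U+\tfrac14|\nabla\bar U-\nabla U|^2-\tfrac14|\nabla U|^2\Big)d\nu. \tag{10}$$

By (5), $\log\mathbb E_{D_p}e^{\langle v,x-p\rangle}=s^2|v|^2/2+O(\eta)$ for all $v$. The entropy inequality and Lemma 1 then give $|\mathbb E_{\mu_y}x-p|^2\le Cs^2\eta$. The same bound holds for $\bar x=\mathbb E_{\pi_y}x$. Hence

$$|\nabla U-\nabla\bar U|^2=s^{-4}\,|\mathbb E_{\mu_y}x-\bar x|^2\le C\eta.$$

Next, $\mathbb E_{\pi_y}\langle x-\bar x,\nabla H_y\rangle=d$, so

$$\Delta\bar U=\frac d{s^2}-\frac{\operatorname{tr}\operatorname{Cov}\pi_y}{s^4}=s^{-2}\,\mathbb E_{\pi_y}\langle x-\bar x,\nabla B_p(x)\rangle.$$

By Lemma 1 and (T4), both $W_2(\pi_y,G_p)$ and $|\bar x-p|$ are at most $C\sqrt d$. Thus (7) gives $\Delta\bar U=T+O(\eta)$.

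Substitute these estimates into (10). Since $T$ is bounded, a cutoff extends the result to bounded Lipschitz $\phi$. ∎

### B.3 Coupling two discrete Gaussians

**Lemma 12.** *For $p,p'\in\mathbb R$, there is a coupling of $x\sim D_p$ and $x'\sim D_{p'}$ with the following properties. Put $a=x-p$, $a'=x'-p'$, $\zeta=a'-a$ and $Q=q(p'-p)$. Then $|\zeta|\le1$, both $\mathbb E\zeta$ and $\mathbb E\zeta^2-Q$ are $O(e^{-s^2})$, and*

$$\Big\|\mathbb E[\zeta\mid a]+\frac{Qa}{2s^2}\Big\|+\Big\|\mathbb E[\zeta\mid a']-\frac{Qa'}{2s^2}\Big\|\le\frac C{s^2}.$$

*Proof.* After an integer shift, assume $t=p'-p\in[0,1)$. Monotone likelihood ratios order $D_p,D_{p'},D_{p+1}$ stochastically. The quantile coupling therefore has $x'-x\in\{0,1\}$. Thus $\zeta\in\{-t,1-t\}$ and $\zeta^2=Q+(1-2t)\zeta$. The moment claims follow from (5).

Put $\Psi(u)=\Theta(u)^{-1}\sum_{j\ge0}\varphi(u-j)$, so that $\Pr(x\le k)=\Psi(k-p)$. The point mass at $a$ is $\psi(a)=\varphi(a)/\Theta(a)$. Since $\Pr(x=k,x'=k+1)=\Pr(x\le k)-\Pr(x'\le k)$, the error formula for linear interpolation gives

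$$\psi(a)\,\mathbb E[\zeta\mid a]=(1-t)\Psi(a)+t\Psi(a-1)-\Psi(a-t)=\tfrac Q2\Psi''(u),$$

$$\psi(a')\,\mathbb E[\zeta\mid a']=\Psi(a'-1+t)-(1-t)\Psi(a'-1)-t\Psi(a')=-\tfrac Q2\Psi''(u'),$$

for some $u\in[a-1,a]$ and $u'\in[a'-1,a']$.

For $u\le0$, comparing a sum with an integral gives

$$\Big|\sum_{j\ge0}\varphi''(u-j)-\varphi'(u)\Big|\le\int_{-\infty}^u|\varphi'''|\le Cs^{-2}(1+u^2/s^2)\varphi(u).$$

The corresponding sums of $\varphi$ and $\varphi'$ are $O((s+|u|)\varphi(u))$. By (5), the factor $\Theta^{-1}$ and its derivatives contribute within the same bound. For $u>0$, argue in the same way with $1-\Psi$. Thus, for all $u$,

$$\Psi''(u)/\varphi(u)=-u/s^2+O\big(s^{-2}(1+u^2/s^2)\big).$$

If $|a|\le s^2$, then $\varphi(u)/\psi(a)=1+O((1+|a|)/s^2)$, and so

$$\mathbb E[\zeta\mid a]=-\frac{Qa}{2s^2}+O\big(s^{-2}(1+a^2/s^2)\big).$$

If $|a|>s^2$, the same estimate follows from $|\zeta|\le1$. Take $L^2$ norms using Lemma 11(a). The argument for $a'$ is the same. ∎

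### B.4 Proof of Lemma 6

It suffices to find, for each $y$, a vector $\bar g$ such that

$$U(y')\ge U(y)+\langle\bar g,y'-y\rangle-\gamma(r)\lambda d-C\eta\quad\text{for all }y'. \tag{11}$$

The supremum of these affine minorants is then the required $\widetilde U$.

Adding an affine function to $V$ translates $U$ and adds an affine function to it. We may therefore assume $V(p)=0$ and $\nabla V(p)=0$, so that $y=p$. Put $p'=p(y')$, $t=p'-p$ and $v=\nabla V(p')$. Then $y'-y=t+s^2v$.

Couple $x\sim D_p$ and $x'\sim D_{p'}$ by Lemma 12, independently over coordinates. Then $x'-x=t+\zeta$. Write

$$g=\nabla V(x),\qquad g'=\nabla V(x'),\qquad\bar g=\mathbb Eg,\qquad\Gamma=\|g'-g\|.$$

Note that $\|g\|\le C\lambda s\sqrt d$.

*Step 1: comparison at an intermediate point.* Let $z=x+t+\zeta/2=x'-\zeta/2$. Smoothness gives

$$V(z)\le V(x')-\tfrac12\langle g',\zeta\rangle+\tfrac\lambda8|\zeta|^2.$$

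The quantity $V(z)-V(x)-\langle g,z-x\rangle$ is at least $\frac\alpha2|z-x|^2$. Since $V$ is convex and $\lambda$-smooth, it is also at least

$$\frac{|\nabla V(z)-g|^2}{2\lambda}\ge\frac{|g'-g|^2}{4\lambda}-\lambda d.$$

Combine these two lower bounds with weights $1-1/s$ and $1/s$, and take expectations. Absorb $\langle t,\mathbb E\zeta\rangle$ using $|\langle t,\mathbb E\zeta\rangle|\le(|t|^2+Cd)/s$. This gives

$$
\begin{aligned}
\mathbb EV(x')\ge{}&\mathbb EV(x)+\langle\bar g,t\rangle+\sum_i\Big[\frac\alpha2(1-1/s)^2t_i^2-\frac{\lambda-\alpha}8q(t_i)\Big]\\
&+\frac{\Gamma^2}{4\lambda s}+\frac12\mathbb E\langle g+g',\zeta\rangle-C\eta.
\end{aligned}\tag{12}
$$

By (3), the sum is at least $-\gamma(r)\lambda d-C\eta$.

*Step 2: the cross term.* Condition on $x$ in the term with $g$, and on $x'$ in the term with $g'$. Lemma 12 gives

$$\mathbb E\langle g+g',\zeta\rangle=\sum_i\frac{q(t_i)}{2s^2}\,\mathbb E[g_i'a_i'-g_ia_i]+O\big(s^{-2}\sqrt d\,(\|g\|+\|g'\|)\big).$$

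Now $g_i'a_i'-g_ia_i=(g_i'-g_i)a_i'+g_i\zeta_i$, with $\|a'\|\le Cs\sqrt d$ and $\|\zeta\|\le\sqrt d$. Hence

$$|\mathbb E\langle g+g',\zeta\rangle|\le C\Gamma\sqrt d/s+C\eta\le\frac{\Gamma^2}{2\lambda s}+C'\eta.$$

The second line of (12) is therefore at least $-C\eta$.

*Step 3: return to $U$.* Lemma 1 gives $U(y)=\mathbb EV(x)+O(\eta)$ and

$$U(y')=\mathbb EV(x')+\tfrac{s^2}2|v|^2-\langle v,\mathbb Ea'\rangle+O(\eta).$$

Substitute $t=y'-y-s^2v$ in $\langle\bar g,t\rangle$. The terms involving $v$ add up to

$$\tfrac{s^2}2|v|^2-\langle v,s^2\bar g+\mathbb Ea'\rangle\ge-\frac{|s^2\bar g+\mathbb Ea'|^2}{2s^2}\ge-C\eta.$$

This proves (11). ∎

### B.5 Proof of Proposition 7

By smoothness, every conditional density of $\pi$ on a line is at most $\sqrt{\lambda/(2\pi)}$. Hence $C_P(\pi)\ge\operatorname{Var}_\pi x_1\ge c/\lambda\ge cs^2$. By (T3),

$$C_P(\bar\nu)\le C_P(\pi)+s^2\le C\,C_P(\pi).$$

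If $\lambda d\le1$, then Lemma 4 and (T1) finish the proof. Assume $\lambda d>1$, so that $1/\eta\le s\le d$.

*Nonconvex case.* Let $C_2$ be the constant in Lemma 5, and put $\mathcal A=\{T\ge-(C_2+1)\eta\}$. That lemma and $|T|\le\lambda d=s\eta$ give

$$\int\phi^2e^{-U}\le\frac2\eta\int|\nabla\phi|^2e^{-U}+Cs\int_{\mathcal A}\phi^2e^{-U}.$$

Centre $\phi$ under $\bar\nu$. Apply the lower bound of Lemma 4 on $\mathcal A$, then the Poincaré inequality for $\bar\nu$, and then the upper bound of Lemma 4:

$$\int_{\mathcal A}\phi^2e^{-U}\le e^{a_-\lambda d+C\eta}\int\phi^2e^{-\bar U}\le C_P(\bar\nu)\,e^{(a_-+a_+)\lambda d+C\eta}\int|\nabla\phi|^2e^{-U}.$$

Since $a_-+a_+=\gamma(r)$, the claim follows.

*Convex case.* Let $\tilde\nu\propto e^{-\widetilde U}$. Lemmas 4 and 6 give $\tilde\nu\le e^{Cd}\bar\nu$. Let $y_0$ be the mean of $\bar\nu$. Then $\mathbb E_{\bar\nu}|y-y_0|^2\le d\,C_P(\bar\nu)$, and (T3) gives

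$$\tilde\nu\Big(|y-y_0|\ge(\sqrt d+t)\sqrt{C_P(\bar\nu)}\Big)\le Ce^{Cd-ct}.$$

Thus $\mathbb E_{\tilde\nu}|y-y_0|^2\le Cd^2C_P(\bar\nu)$. By (T2), $C_P(\tilde\nu)\le Cd^2C_P(\pi)$. Lemma 6 and (T1) complete the proof. ∎

## C CONSTRUCTION OF THE OBSTRUCTIONS

### C.1 Proof of Proposition 8

If $r<\lambda$, replace $r$ by $\lambda$. This shrinks the class and changes $\gamma$ by $O(\lambda)$. We may thus assume $\alpha\ge\lambda^2$. Put

$$\epsilon=\frac{\lambda-\alpha}2,\qquad\bar\lambda=\frac{\lambda+\alpha}2,\qquad\tau(x)=\frac1d\sum_ix_i,\qquad x^\perp=x-\tau(x)\mathbf 1.$$

*Construction.* On the projected lattice $\{x^\perp:x\in\mathbb Z^d\}$, define

$$w(x^\perp)=-\frac\epsilon4\,d\,q(\tau(x)).$$

This is well defined, because lattice points with the same projection differ by an integer multiple of $\mathbf 1$.

The number $q(t)$ is the least variance of an integer-valued random variable with mean $t$. Consequently $q$ is even and subadditive, and $|z^\perp|^2\ge d\,q(\tau(z))$ for $z\in\mathbb Z^d$. Therefore

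$$|w(x^\perp)-w(x'^\perp)|\le\frac\epsilon4\,d\,q(\tau(x-x'))\le\frac\epsilon4|x^\perp-x'^\perp|^2.$$

Let $W$ be the extension to $\mathbf 1^\perp$ given by (T5), and set

$$V(x)=\frac\alpha2\,d\,\tau(x)^2+\frac{\bar\lambda}2|x^\perp|^2+W(x^\perp).$$

Its curvature is $\alpha$ along $\mathbf 1$, and lies in $[\bar\lambda-\epsilon,\bar\lambda+\epsilon]=[\alpha,\lambda]$ on $\mathbf 1^\perp$. Its minimizer is $0$, and $C_P(\pi)\le1/\alpha$. The bounds $\frac\alpha2|x|^2\le V\le\frac\lambda2|x|^2$ give $\mathbb E_\mu e^{\alpha|x|^2/4}\le(C\lambda/\alpha)^{d/2}$. Hence $\mathbb E_\mu|x|^2\le K$.

*The bottleneck.* Let $S_0=\{|\sum_ix_i|\le J\}$, and let $S_\pm$ be its two sides. They have equal mass because $V$ is even on the lattice. With $A_1=\alpha/2$ and $A_2=\epsilon/4$, lattice points satisfy

$$V(x)=\frac{\bar\lambda}2|x^\perp|^2+d\big(A_1\tau^2-A_2q(\tau)\big).$$

For all real $\tau$ we have $\tau-\tau^2\le q(\tau)\le|\tau|$. Also $A_1+A_2\le\bar\lambda/2$, and $|\tau|\le J/d\le1$ on $S_0$. Completing the square as in (3) gives

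$$V(x)\le\frac{\bar\lambda}2|x-t_*\mathbf 1|^2-\gamma(r)\lambda d\ \text{ on }\mathbb Z^d,\qquad V(x)\ge\frac{\bar\lambda}2|x|^2-\lambda J\ \text{ on }S_0.$$

By Poisson summation, the lattice sums of these two Gaussians agree up to a factor $e^{O(\lambda^2d)}$. Hence $\mu(S_0)\le C\exp(-\gamma(r)\lambda d+C\lambda^2d)$. ∎

### C.2 Proof of Proposition 9

*Step 1: one-dimensional potentials.* Put $N=\lceil1/\lambda\rceil$ and $\lambda'=\lambda(1-\lambda)$. For $\sigma\in[0,1]$, let $\omega_\sigma=(1-\sigma)\omega_-+\sigma\omega_+$, with mean $\bar\omega_\sigma\in[0,1]$. Define the even function $v_\sigma$ by $v_\sigma(0)=v_\sigma'(0)=0$ and

$$v_\sigma''(t)=\lambda'\cdot\begin{cases}\omega_\sigma(t),&|t|\le N,\\1-\bar\omega_\sigma,&N<|t|\le2N,\\1,&|t|>2N.\end{cases}$$

This family is affine in $\sigma$, and $v_\sigma'(2N)=\lambda'N$ for every $\sigma$. Thus $|v_1-v_0|\le CN^2$ and $|v_1'-v_0'|\le CN$ everywhere.

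Replacing $\omega_\sigma$ by its mean gives an even convex function $\hat v_\sigma$. Since $\omega_\sigma$ is even, $v_\sigma-\hat v_\sigma$ is periodic on $[-N,N]$, zero outside, and $O(\lambda)$ in size. Moreover,

$$\hat v_\sigma(N+t)\ge\hat v_\sigma(N)+\lambda't^2/2\qquad(t\ge0).$$

The law proportional to $e^{-v_\sigma}$, on $\mathbb R$ or $\mathbb Z$, therefore has mass $O(\sqrt\lambda)$ outside $[-N,N]$ and second moment $O(N^2)$. On $\mathbb R$, its Poincaré constant is $O(N^2)$ by (T1) and (T2).

*Step 2: the lattice weight.* Write $v=v_\sigma$, and take expectations under the continuous law. By (2),

$$\rho(\sigma):=\frac{\sum_ke^{-v(k)}}{\int e^{-v}}=1+\mathbb E\big[\kappa\,(v'^2-v'')\big].$$

Integration by parts gives $\mathbb Ev'^2=\mathbb Ev''\le\lambda$ and $\mathbb Ev'^4=3\,\mathbb E[v'^2v'']\le3\lambda^2$. For a 1-periodic $\psi$ of mean zero with $|\psi|\le1$, it also gives $|\mathbb E[\psi F]|\le\mathbb E|F'-Fv'|$.

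Taking $\psi=\kappa$ and $F=v'^2$ yields $\mathbb E[\kappa v'^2]=O(\lambda^{3/2})$. Taking $F=1$ yields $\mathbb E[\kappa\omega_\sigma]=\int_0^1\kappa\omega_\sigma+O(\sqrt\lambda)$. With the tail bound of Step 1, we obtain

$$\log\rho(0)=a_-\lambda+O(\lambda^{3/2}),\qquad\log\rho(1)=-a_+\lambda+O(\lambda^{3/2}). \tag{13}$$

*Step 3: the objective.* Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $z(\sigma)=\log\int e^{-v_\sigma}$, so that $|z'|\le CN^2$ and $|z''|\le CN^4$. With $N_1=\lceil C_3dN^4/(|r|\lambda^2)\rceil$, set

$$V(x)=\sum_{i<d}\big[v_\sigma(x_i)+z(\sigma)\big]+\frac{x_d^2}{2N_1^2},\qquad\sigma=\chi(x_d/N_1).$$

The Hessian is the sum of two matrices. The first is diagonal, with entries $v_\sigma''(x_i)\in[r\lambda',\lambda']$ and a final entry zero. The second is supported on the last row and column. Its norm is at most $CdN^4/N_1$, which is at most $|r|\lambda^2$ for large $C_3$. Since $r<0$, the curvature of $V$ lies in $[r\lambda,\lambda]$. A global minimizer has $|x_d|\le2N_1$ and $|x_i|\le2N$ for $i<d$.

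*Step 4: the continuous gap.* Under $\pi$, the coordinate $x_d$ has law $\mathcal N(0,N_1^2)$. Given $x_d$, the remaining coordinates have a product law with Poincaré constant $O(N^2)$, and $\partial_dV$ has oscillation at most one. For $\Phi=\mathbb E[\phi\mid x_d]$,

$$\Phi'=\mathbb E[\partial_d\phi\mid x_d]-\operatorname{Cov}(\phi,\partial_dV\mid x_d).$$

The law of total variance now gives $C_P(\pi)\le CN^2N_1^2\le K$.

*Step 5: the bottleneck.* Under $\mu$, the law of $x_d$ is proportional to $e^{-x_d^2/(2N_1^2)}\rho(\sigma)^{d-1}$. It is even, and has Gaussian shape for $|x_d|\ge2N_1$. Together with Step 1, this gives $\mathbb E_\mu|x|^2\le K$.

Let $S_0=\{|x_d|\le N_1\}$, and let $S_\pm$ be its two sides. Comparing $S_0$ with $\{2N_1\le x_d\le3N_1\}$ gives $\mu(S_0)\le C(\rho(1)/\rho(0))^{d-1}$. By (13), this is (4). ∎

## D PROOF OF THEOREM 10

For Part 1, combine Propositions 3 and 7 with $s^2\le C\,C_P(\pi)$, $C_P(\pi)=C_P(\pi_\beta)/h^2$ and $\eta=\lambda^{1/5}\cdot\lambda d$.

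For Part 2, take $f(x)=V(x/h)/\beta$, with $V$ from Proposition 8 or 9. Every spectral gap is at most $2$, so by (4) we may assume $\mu(S_0)\le1/2$. Then $\mu(S_\pm)\ge1/4$.

No move joins $S_-$ to $S_+$. The test function $\mathbf 1_{S_+}$ therefore has Dirichlet form at most $\mu(S_0)$ and variance at least $\mu(S_-)\mu(S_+)$. The gap is at most $16\mu(S_0)$, and (4) applies.

If $R\ge CKh$, Markov's inequality shows that $\Omega_h$ carries at least $7/8$ of the lattice law. Both sides keep mass at least $1/8$, so the same test function gives the bound on $\Omega_h$. ∎
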